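# A Short Regret Analysis of Upper-Confidence-Bound Allocation for Active Learning in Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of sharing $n$ samples among $K$ distributions of unknown variance so that all their means are estimated equally well. Carpentier, Lazaric, Ghavamzadeh, Munos, Auer and Antos proved that two upper-confidence-bound strategies have regret $\tilde O(n^{-3/2})$. We give short proofs of their main bound, for sub-Gaussian arms, and of their two other bounds. The algorithms, parameters, loss and range of budgets are unchanged. The proofs use one elementary supermartingale and the inequalities of Hoeffding and Bernstein. They give smaller constants, and they remove the smallest allocation proportion from the sub-Gaussian bound, so that Gaussian arms need no separate treatment.

**Keywords:** Bandit Theory, Active Learning, Optional Stopping

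## 1. Introduction

Suppose that a laboratory has time for $n$ measurements and must calibrate $K$ instruments to a common accuracy. A noisy instrument needs more measurements than a stable one. The noise levels, however, can only be learned from the measurements that are also used for the calibration.

Antos et al. [1] modeled this situation as a multi-armed bandit. With known variances, arm $k$ would receive a share $\lambda_k$ of the budget proportional to its variance. The regret of an adaptive strategy is the amount by which its worst mean squared error exceeds that of this ideal allocation. Carpentier et al. [5] introduced two strategies, CH-AS and B-AS. Their main result bounds the regret of B-AS on sub-Gaussian arms by $\tilde O(n^{-3/2}/\lambda_{\min})$, where $\lambda_{\min}=\min_k\lambda_k$.

Their proof extends the Maurer–Pontil inequality [8] to sub-Gaussian variables, shows that each arm gets $\Omega(\sqrt n)$ pulls, and refines this estimate twice. It then bounds the expected number of pulls, applies Wald's second identity and expands the resulting product. A further argument, based on the independence of Gaussian sample means and variances, removes $\lambda_{\min}$ for Gaussian arms.

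Shekhar et al. [9] extend the allocation argument of [5] to other losses, and their bound for squared error still involves $\lambda_{\min}$. Aznag et al. [2] obtain bounds free of the smallest variance, and [3] gives lower bounds. Both of these papers measure performance through the ratios $\sigma_k^2/T_k$, where $T_k$ is the number of pulls. When $T_k$ depends on the samples, the expectation of this ratio need not equal the mean squared error, and the passage from one to the other is where [5] loses the factor $1/\lambda_{\min}$. Wei et al. [11] study different, exploration-free algorithms. For a single population, the error of a mean stopped by a variance-based rule is a classical subject of asymptotic sequential analysis [6].

This paper contributes the following.

- We replace Wald's identity by a linear rule: if $\sigma_k^2/T_k$ lies in $[u,v]$, the mean squared error is at most $2v-u$. No product has to be expanded, and no expected number of pulls has to be estimated.
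- We control the allocation of B-AS by summing one inequality over the arms, with no preliminary bound to refine. The Maurer–Pontil inequality is not used.
- We show that the confidence bonus of B-AS already pays for the randomness of $T_k$. One argument then gives both the sub-Gaussian and the Gaussian theorem of [5], without $\lambda_{\min}$.

Several ingredients are inherited. Viewing $T_k$ as a stopping time and bounding the empirical variance by Hoeffding's inequality come from [1, 5]. The comparison of indices at an arm's last pull, its summation over arms, and the truncation level are from [5]. Following the smallest index played is reminiscent of Weber's prevailing charge [10]. Our supermartingale is an elementary relative of the martingale behind Wald's identity, and we claim no priority for it. No result of [1] or [5] is assumed.

## 2. Preliminaries

Arm $k$ produces i.i.d. samples $X_{k,1},X_{k,2},\dots$ with mean $\mu_k$ and variance $\sigma_k^2>0$, independently of the other arms. Write
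$$m_{k,t}=\frac1t\sum_{i\le t}X_{k,i},\qquad V_{k,t}=\sum_{i\le t}(X_{k,i}-m_{k,t})^2,\qquad \Sigma=\sum_k\sigma_k^2,\qquad \lambda_k=\frac{\sigma_k^2}{\Sigma}.$$
A strategy pulls arm $k$ a total of $T_k$ times, with $\sum_kT_k=n$, and returns $\hat\mu_k=m_{k,T_k}$. Its regret is
$$R_n=\max_k\mathbb E\big[(\hat\mu_k-\mu_k)^2\big]-\frac\Sigma n .$$
As in [5], we assume $n\ge5K$ throughout. The regret is zero if $K=1$, so we take $K\ge2$ and hence $n\ge10$. We write $y_+=\max(y,0)$.

Both algorithms are *index strategies*. An arm with $t$ samples has an index $I_k(t)$ computed from those samples. After two pulls of each arm, every round pulls an arm of largest current index. Ties may be broken using the past and independent randomization.

Define the *level* $w$ as the smallest index at which an arm is pulled in rounds $2K+1,\dots,n$. Let $N_k$ be the number of samples of arm $k$ just before the first round that attains this minimum. Looking at that round, and at the last pull of arm $k$, gives
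$$2\le N_k\le T_k,\qquad I_k(N_k)\le w,\qquad w\le I_k(T_k-1)\ \text{ if }T_k\ge3. \tag{1}$$

The following lemma converts bounds on the allocation into bounds on the error.

**Lemma 1.** *Consider an index strategy, a nonempty event $\xi$ and constants $u,v$. If $u\le\sigma_k^2/T_k\le v$ on $\xi$, then*
$$\mathbb E\big[(\hat\mu_k-\mu_k)^2\,\mathbb I_\xi\big]\le 2v-u .$$

*Proof.* See Appendix A. ∎

## 3. Allocation with a Chernoff–Hoeffding Index

This section shows the method in its easiest case. The main theorem, in Section 4, does not depend on it.

### 3.1. The CH-AS Algorithm

Here the arms are supported on $[0,1]$. With $\delta=n^{-5/2}$, CH-AS uses the index
$$I_k(t)=\frac1t\Big(\frac{V_{k,t}}t+\frac b{\sqrt t}\Big),\qquad b=3\sqrt{\tfrac12\log(1/\delta)} .$$

### 3.2. Regret Bound and Discussion

We begin with the allocation.

**Lemma 2.** *Let $\Delta=4b(\lambda_{\min}n)^{-3/2}$. With probability at least $1-4Kn^{-3/2}$, CH-AS satisfies $|\sigma_k^2/T_k-\Sigma/n|\le\Delta$ for all $k$.*

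**Theorem 1.** *For arms supported on $[0,1]$ and $n\ge5K$, CH-AS with $\delta=n^{-5/2}$ satisfies*
$$R_n\le\frac{45\sqrt{\log n}}{\lambda_{\min}^{3/2}\,n^{3/2}} .$$

*Proof.* Both statements are proved in Appendix B. ∎

**Remark.** Theorem 1 of [5] bounds the regret by $39\sqrt{\log n}\,\lambda_{\min}^{-5/2}n^{-3/2}$ plus a positive term. It follows from the above because $\lambda_{\min}\le1/2$.

## 4. Allocation with a Bernstein Index

### 4.1. The B-AS Algorithm

**Assumption 1.** There are $c_1>0$ and $c_2\ge1$ such that $\mathbb P(|X_{k,1}-\mu_k|\ge\epsilon)\le c_2e^{-\epsilon^2/c_1}$ for all $k$ and all $\epsilon>0$.

Let $\delta=n^{-7/2}$, $M=\sqrt{c_1\log(c_2/\delta)}$ and $s_{k,t}^2=V_{k,t}/(t-1)$. Replacing the B-AS index by its square root changes no decision, so we work with
$$I_k(t)=\frac{s_{k,t}}{\sqrt t}+\frac\beta t . \tag{2}$$
The tuning in [5] is
$$\beta=2a\sqrt{\log(2/\delta)},\qquad a=\sqrt2\,M+\frac{\sqrt{n\,c_1\delta\,(1+c_2+\log(c_2/\delta))}}{(1-\delta)\sqrt{2\log(2/\delta)}} . \tag{3}$$
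The appendix of [5] has $2M$ in place of $\sqrt2M$. Our results cover both versions, since both satisfy
$$\beta^2\ge28M^2\log n . \tag{4}$$

### 4.2. Regret Bound and Discussion

Set
$$\gamma=\frac{3\beta}2,\qquad w_*=\sqrt{\frac\Sigma n},\qquad \bar w=w_*+\frac{5K\beta}{2n}.$$
The first lemma describes the indices, and the second describes the resulting allocation.

**Lemma 3.** *Under Assumption 1 and (4), there is an event $\xi$ with $\mathbb P(\xi^c)\le5Kn^{-3/2}<1$ on which, for all $k$ and $2\le t\le n$,*
$$(t-1)\,I_k(t)\le\sigma_k\sqrt t+\tfrac54\beta, \tag{5}$$
$$\frac{2\sigma_k^2}t\le I_k(t)^2+\Big(I_k(t)-\frac\gamma t\Big)_+^2 . \tag{6}$$

*Proof.* See Appendix C.1. ∎

**Lemma 4.** *On $\xi$, we have $w\le\bar w$, and $\sigma_k/\sqrt{T_k}\ge w_*-\gamma/T_k$ for all $k$.*

*Proof.* See Appendix C.2. ∎

Together with Lemma 1, these give the main result.

**Theorem 2.** *Let Assumption 1 hold and let $n\ge5K$. For every $\beta>0$ satisfying (4), the strategy with index (2) has regret*
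$$R_n\le\frac{10K\beta\sqrt\Sigma+6KM^2}{n^{3/2}}+\frac{13K^2\beta^2}{n^2}. \tag{7}$$
*In particular, B-AS with the tuning (3) satisfies*
$$R_n\le\frac{640\,c_1(c_2+1)K^2(\log n)^2}{n^{3/2}} . \tag{8}$$

*Proof.* See Appendix C.3. ∎

**Remark 1.** Theorem 2 of [5] is (8) with $76400/\lambda_{\min}$ in place of $640$ and an additional term $O\big((\log n)^6K^7n^{-7/4}/\lambda_{\min}\big)$. It is therefore a consequence of (8).

**Remark 2.** Inequality (6) explains why $\lambda_{\min}$ disappears. Think of $\big[(I_k(t)-\gamma/t)_+^2,\ I_k(t)^2\big]$ as a confidence interval for $\sigma_k^2/t$. Then (6) says that the true value is at most the midpoint. Lemma 1 charges twice the midpoint minus the lower end, which equals the upper end. The upper end is the quantity that the algorithm equalizes across arms.

### 4.3. Gaussian Arms

A Gaussian arm satisfies $\mathbb P(|X_{k,1}-\mu_k|\ge\epsilon)\le e^{-\epsilon^2/(2\sigma_k^2)}$. So Assumption 1 holds with $c_1=2\overline\Sigma$ and $c_2=1$ whenever $\overline\Sigma\ge\Sigma$, and (8) gives the following.

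**Corollary 1.** *For Gaussian arms, $\overline\Sigma\ge\Sigma$ and $n\ge5K$, B-AS with $c_1=2\overline\Sigma$, $c_2=1$ and $\delta=n^{-7/2}$ satisfies*
$$R_n\le \frac{2560\,\overline\Sigma\,K^2(\log n)^2}{n^{3/2}}.$$

This contains Theorem 3 of [5], where the constant is $105\times10^3$.

## 5. Conclusions and Open Questions

The three regret bounds of [5] follow from the relations (1), Lemma 1 and standard concentration for independent sums. For B-AS with its prescribed tuning, the factor $1/\lambda_{\min}$ is unnecessary for all sub-Gaussian arms. We leave two questions open.

- *Smaller bonuses.* The proof of (6) uses a bonus larger than optimism alone requires. How small can $\beta$ be before a dependence on $\lambda_{\min}$ appears?
- *Lower bounds.* Do the lower bounds of [3] for $\mathbb E[\max_k\sigma_k^2/T_k]$ have counterparts for the mean squared error?

## Appendix A. Basic Tools

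Let $W_1,\dots,W_t$ be independent, let $S=\sum_i(W_i-\mathbb EW_i)$, and let $x>0$. We use two classical inequalities, always with $x=\frac52\log n$.

- **Hoeffding** [7]. If each $W_i$ lies in an interval of length $\ell$, then $\mathbb P\big(|S|>\ell\sqrt{tx/2}\big)\le2e^{-x}$.
- **Bernstein** [4, Theorem 2.10]. If $W_i\le h$ for some $h\ge0$ and $\sum_i\mathbb EW_i^2\le q$, then $\mathbb P\big(S>\sqrt{2qx}+hx/3\big)\le e^{-x}$. The case $h=0$ follows by letting $h\downarrow0$.

**Proof of Lemma 1.** We drop the subscript $k$. Let $\mathcal G_t$ be generated by the first $t$ samples of the arm, all samples of the other arms, and the tie-breaking randomness. This information determines whether the strategy ever asks for sample $t+1$, so $T$ is a stopping time. Sample $t+1$ is independent of $\mathcal G_t$, so
$$\mathbb E\big[(m_{t+1}-\mu)^2\mid\mathcal G_t\big]=\frac{t^2(m_t-\mu)^2+\sigma^2}{(t+1)^2}\le(m_t-\mu)^2+\frac{\sigma^2}t-\frac{\sigma^2}{t+1}.$$
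Thus $\Phi_t=(m_t-\mu)^2+\sigma^2/t$ is a supermartingale.

Let $t_-$ and $t_+$ be the least and greatest values of $T$ on $\xi$. The stopping time $\tau=\min(\max(T,t_-),t_+)$ equals $T$ on $\xi$. By optional stopping,
$$\mathbb E\big[(m_T-\mu)^2\mathbb I_\xi\big]\le\mathbb E\Phi_\tau-\frac{\sigma^2}{t_+}\le\mathbb E\Phi_{t_-}-\frac{\sigma^2}{t_+}=\frac{2\sigma^2}{t_-}-\frac{\sigma^2}{t_+}\le2v-u. \qquad\blacksquare$$

## Appendix B. Regret Bound for CH-AS

### B.1. Allocation Performance

**Proof of Lemma 2.**

**Step 1. The indices.** Let $\xi$ be the event that, for all $k$ and $t\le n$, the averages of $X_{k,i}$ and of $X_{k,i}^2$ over $i\le t$ are within $b/(3\sqrt t)$ of their expectations. Hoeffding's inequality gives $\mathbb P(\xi^c)\le4Kn^{-3/2}<1$. We work on $\xi$. Since $|m_{k,t}^2-\mu_k^2|\le2|m_{k,t}-\mu_k|$, we have $|V_{k,t}/t-\sigma_k^2|\le b/\sqrt t$. Hence
$$\sigma_k^2/t\le I_k(t)\le\sigma_k^2/t+2b\,t^{-3/2}.$$

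**Step 2. The level.** We claim that for every $k$,
$$\sigma_k^2/T_k\le w\le\sigma_k^2/T_k+4b\,T_k^{-3/2}. \tag{9}$$
The left inequality follows from (1). If $T_k\ge3$, so does the right one: using $\sigma_k^2\le\frac14$ and $T_k-1\ge\max(\frac23T_k,\sqrt{T_k})$, we get
$$I_k(T_k-1)\le\sigma_k^2/T_k+\big(\tfrac14+3.7b\big)T_k^{-3/2},$$
and $b\ge5$. If $T_k=2$, it holds because no index exceeds $(1+b)/2\le4b\,2^{-3/2}$.

**Step 3. The budget.** Some arm has $T_k\le\lambda_kn$ and some arm has $T_k\ge\lambda_kn$. So (9) gives $\Sigma/n\le w\le\Sigma/n+\Delta$, and therefore $\sigma_k^2/T_k\le\Sigma/n+\Delta$ for all $k$. If $T_k\le\lambda_kn$, then $\sigma_k^2/T_k\ge\Sigma/n$. Otherwise (9) gives $\sigma_k^2/T_k\ge w-\Delta\ge\Sigma/n-\Delta$. ∎

### B.2. Regret Bound

**Proof of Theorem 1.** By Lemmas 1 and 2, the event $\xi$ contributes at most $\Sigma/n+3\Delta$ to the mean squared error of each arm. The squared error never exceeds $1$, so $R_n\le3\Delta+4Kn^{-3/2}$. To conclude, use $12b\le41\sqrt{\log n}$ and $K\le1/\lambda_{\min}$. ∎

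## Appendix C. Regret Bound for B-AS

When the arm is fixed, we drop $k$ and write $Y_i=X_{k,i}-\mu_k$. Since $n\ge10$, we have $M^2\ge8c_1$, and (4) gives $\beta\ge8M$. Assumption 1 gives
$$n\,\mathbb E(Y_1^2-M^2)_+\le n\int_{M^2}^\infty c_2e^{-y/c_1}\,dy=c_1n^{-5/2}\le\eta^2,\qquad\text{where }\eta=\frac M{50}. \tag{10}$$

### C.1. Confidence Bounds

**Proof of Lemma 3.**

**Step 1. Concentration.** Fix $k$ and $t$, and put
$$z=\sigma\sqrt t,\qquad r=s_t\sqrt t,\qquad d=M\sqrt{5\log n}.$$
Then $tI(t)=r+\beta$ and $\eta\le d/50$. Condition (4) reads $\beta^2\ge\frac{28}5d^2$, so $2d\le\beta$.

Let $Z_i$ be $Y_i$ clipped to $[-M,M]$. Both $Y_i^2-Z_i^2$ and $(Y_i-Z_i)^2$ lie between $0$ and $(Y_i^2-M^2)_+$. By (10), and because $Z_1^4\le M^2Y_1^2$,
$$z^2-\eta^2\le t\,\mathbb EZ_1^2\le z^2,\qquad \sqrt t\,|\mathbb EZ_1|\le\eta,\qquad t\,\mathbb EZ_1^4\le M^2z^2 .$$
Apply Bernstein's inequality to $Z_i^2$ with $h=M^2$ and to $-Z_i^2$ with $h=0$, and apply Hoeffding's inequality to $Z_i$. With probability at least $1-4n^{-5/2}$,
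$$z^2-\eta^2-dz\le\sum_{i\le t}Z_i^2\le z^2+dz+\frac{d^2}6,\qquad \frac1{\sqrt t}\Big|\sum_{i\le t}Z_i\Big|\le d+\eta .$$

Let $\xi$ be the event that these inequalities hold for all arms and all $2\le t\le n$, and that none of the first $n$ samples of any arm is clipped. Then
$$\mathbb P(\xi^c)\le nK(4n^{-5/2}+\delta)\le5Kn^{-3/2}.$$
On $\xi$ we have $V_t=\sum_{i\le t} Z_i^2-\frac1t\big(\sum_{i\le t} Z_i\big)^2$. Since $\eta^2+(d+\eta)^2\le\frac{10}9d^2$, this gives
$$z^2-dz-\tfrac{10}9d^2\le V_t\le\big(z+\tfrac d2\big)^2. \tag{11}$$

**Step 2. The two inequalities.** The upper bound in (11) gives (5):
$$(t-1)I(t)\le\sqrt{V_t}+\beta\le z+\tfrac54\beta .$$
The left side of (11) equals $(z-\frac53d)(z+\frac23d)$, and $V_t\le r^2$. Hence $z\le r+\frac53d$. Using (11) once more,
$$z^2\le r^2+dz+\tfrac{10}9d^2\le r^2+dr+\tfrac{25}9d^2 .$$
Since $2d\le\beta$ and $\frac{50}9<\frac{28}5$, we obtain
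$$2z^2\le2r^2+\beta r+\beta^2=(r+\beta)^2+r(r-\beta)\le(r+\beta)^2+\big(r-\tfrac\beta2\big)_+^2 .$$
Dividing by $t^2$ gives (6). ∎

### C.2. Allocation Performance

**Proof of Lemma 4.** We work on $\xi$. By (1) and (6),
$$\sigma_k^2\le N_k\,I_k(N_k)^2\le T_kw^2 .$$
Summing over $k$ shows that $w\ge w_*$.

By (1) and (5) with $t=T_k-1$, we have $w(T_k-2)\le\sigma_k\sqrt{T_k}+\frac54\beta$. This also holds trivially when $T_k=2$. From $n\ge5K$ and (10) we get $w_*^2\le(M^2+\eta^2)/5$, so $2w_*\le M\le\beta/4$. Adding the two inequalities yields
$$(w-w_*)(T_k-2)+w_*T_k\le\sigma_k\sqrt{T_k}+\gamma . \tag{12}$$
The first term is nonnegative. Dropping it and dividing by $T_k$ proves the second claim.

For the first claim, sum (12) over $k$. Cauchy–Schwarz gives $\sum_k\sigma_k\sqrt{T_k}\le\sqrt{\Sigma n}=w_*n$, so
$$(w-w_*)(n-2K)\le K\gamma .$$
Since $n-2K\ge3n/5$, this gives $w\le\bar w$. ∎

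### C.3. Regret Bound

**Proof of Theorem 2.** Fix an arm $k$.

**Step 1. The error on $\xi$.** Let $t_0$ be the least value of $N_k$ on $\xi$, and let $g=\gamma/t_0$. Both are deterministic, and $T_k\ge t_0$ on $\xi$. At an outcome in $\xi$ with $N_k=t_0$, we have $I_k(t_0)\le w\le\bar w$. So (6) gives $2\sigma_k^2/t_0\le\bar w^2+(\bar w-g)_+^2$. Combining this with Lemma 4, everywhere on $\xi$,
$$(w_*-g)_+^2\le\frac{\sigma_k^2}{T_k}\le\frac{\bar w^2+(\bar w-g)_+^2}2 .$$
Lemma 1 now gives
$$\mathbb E\big[(\hat\mu_k-\mu_k)^2\mathbb I_\xi\big]\le\bar w^2+(\bar w-g)_+^2-(w_*-g)_+^2\le2\bar w^2-w_*^2 .$$
The last step holds because $y\mapsto y^2-(y-g)_+^2$ is nondecreasing on $[0,\infty)$. By the definition of $\bar w$,
$$2\bar w^2-w_*^2=\frac\Sigma n+\frac{10K\beta\sqrt\Sigma}{n^{3/2}}+\frac{25K^2\beta^2}{2n^2}.$$

**Step 2. The error outside $\xi$.** We always have
$$(\hat\mu_k-\mu_k)^2\le\max_{i\le n}Y_i^2\le M^2+\sum_{i\le n}(Y_i^2-M^2)_+ .$$
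By (10),
$$\mathbb E\big[(\hat\mu_k-\mu_k)^2\mathbb I_{\xi^c}\big]\le M^2\,\mathbb P(\xi^c)+c_1n^{-5/2}\le6KM^2n^{-3/2}.$$
Adding Steps 1 and 2 proves (7).

**Step 3. The prescribed tuning.** Let $C=c_1(c_2+1)$. Integrating the tail bound gives $\sigma_k^2\le c_1c_2$, so $\Sigma\le KC$. From $\log c_2\le c_2-1$ we get $M^2\le2C\log n$. The square of the second summand of $a$ in (3) is at most
$$n^{-5/2}(C+M^2)\le\tfrac1{100}\,C\log n .$$
Both versions of $a$ therefore satisfy $a\le3\sqrt{C\log n}$. Since $\log(2/\delta)\le4\log n$, it follows that $\beta\le12\sqrt C\log n$. Substituting in (7), and using $K\ge2$ and $n\ge10$,
$$R_n\le\frac{CK^2(\log n)^2}{n^{3/2}}\Big(\frac{120}{\sqrt K\log n}+\frac{12}{K\log n}+\frac{1872}{\sqrt n}\Big)\le\frac{640\,CK^2(\log n)^2}{n^{3/2}} .$$
This is (8). ∎
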